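\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{^{\!\top}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\act}{\varrho}
\newcommand{\Wb}{\bar W}
\newcommand{\Kb}{\overline K}
\newcommand{\qm}{q_{\mathrm m}}
\newcommand{\qr}{q_{\mathrm r}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\PV}{\mathrm{PV}}
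\newcommand{\RA}{\mathrm{RA}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\Ltrain}{\mathcal L_{\mathrm{train}}}
\newcommand{\Ltest}{\mathcal L_{\mathrm{test}}}

\title{A Short Proof of the Proportional Limits for\\
Conditional Diffusion Models with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Lee computed the limiting training and test losses of a conditional random-feature score model. Their proof solves a six-block linear pencil, and it assumes Gaussian equivalence, the block equation of the pencil, and an exchange of limits with derivatives. We give a shorter proof that needs none of these assumptions. An elementary lemma writes the log-determinant of a sum of independent rank-one operators as a minimum over one scalar. We apply it once to the neurons and once to the training samples. The result is a convex potential in two variables, whose critical-point equations are the fixed-point equations of Kim and Lee and whose derivatives give their limits. The argument also shows that the losses concentrate, which they left open.
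\end{abstract}

\section{Introduction}
Random-feature networks are among the few score models whose learning curves can be computed exactly \citep{gvm}. \citet{kl} carried out this computation for conditional diffusion models. Their main result, Theorem~4.2, expresses the limiting training loss and test errors through the solution of two scalar equations. From it they deduce that a wide model learns the conditional mean while losing the variance around it.

The two equations are reached by a long route. The features are replaced by Gaussian equivalents, the resolvent is embedded in a $6\times6$ block matrix, and a general block fixed-point equation is reduced by elimination. The Gaussian equivalence, the validity of the block equation, and the differentiation of the limit are hypotheses of the theorem. We ask: (i) Is there a direct reason for the two equations? (ii) Are these hypotheses needed? The paper answers as follows.
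\begin{itemize}
\item Section~\ref{sec:limits} states the theorem without the three hypotheses and with concentration added. This answers (ii).
\item Section~\ref{sec:potential} answers (i). There is one equation for each family of independent vectors, the neurons and the samples, and both come from minimizing one potential.
\item Appendix~\ref{sec:proofs} contains the whole proof. Beyond calculus and elementary probability, it uses only the textbook facts listed in Section~\ref{sec:prelim}. No limit theorem of random matrix theory is invoked.
\end{itemize}

\subsection{Related work}
\paragraph{Learning curves for score matching.}
The model, the limiting formulas, and the perturbation parameters $\qm,\qr$ are due to \citet{kl}, who build on the pencil computation of \citet{gvm}. For unconditional manifold data, \citet{gm} avoid pencils by repeatedly quoting the deterministic equivalent of a sample covariance matrix. They treat Lipschitz activations and obtain four equations, for which a differentiable solution is assumed. \citet{mdh} prove deterministic equivalents for regression with data augmentation, in terms of population moments of the features. \citet{lv} linearize an inner-product kernel operator on the noised training set. Step~1 of our Appendix~\ref{sec:reduction} is a Hilbert--Schmidt version of that kind of linearization, which goes back to \citet{ek}.

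\paragraph{Log-determinants of random matrices.}
Several of our ideas are borrowed. Treating the neurons as independent concentrated vectors given the data follows \citet{llc}. Averaging one source of randomness at a time is the iterative method of \citet{hcd}. Reading risks from derivatives of a log-determinant follows \citet{mm}. The value in Lemma~\ref{lem:logdet} is the classical Shannon transform of a Marchenko--Pastur law \citep{tv,hln}, and a variational form of such a transform also appears in \citet{xie}. That concentration of quadratic forms suffices for this law is known from resolvent arguments \citep{bz,yaskov}. We prove the lemma by telescoping minima, in the spirit of the adaptive interpolation of \citet{bm}. As a result, we never need the stability of an approximate fixed-point equation.

\section{Preliminaries}
\label{sec:prelim}
\paragraph{Diffusion process.}
Fix $t>0$ and write $a=e^{-t}$ and $h=1-a^2$. The noised version of $x\in\R^d$ is $x_t=ax+\sqrt h\,\epsilon$, with independent $\epsilon\sim\N(0,I_d)$. Our $a,h,d$ are the $a_t,h_t,d_x$ of \citet{kl}.

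\paragraph{Standard tools.}
We write $\|\cdot\|$ for vector and operator norms and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. Throughout, $Z\sim\N(0,1)$ and $w$ is a standard Gaussian vector. We use the following facts \citep{blm,vershynin,simon}.
\begin{enumerate}[label=(T\arabic*),itemsep=1pt]
\item If $f$ is real and $L$-Lipschitz, then $\Var f(w)\le L^2$ (Poincar\'e). If $(g,g')$ is a centered Gaussian pair and $f'$ is bounded, then $\E[f(g)g']=\E[f'(g)]\,\E[gg']$ (Stein).
\item For every square matrix $M$, the $L^4$ norm of $w\T Mw-\tr M$ is $O(\|M\|_F)$.
\item The operator norm of an $N\times N'$ standard Gaussian matrix is $O(\sqrt N+\sqrt{N'})$ in $L^4$.
\item For trace-class perturbations of the identity on a Hilbert space, the determinant is multiplicative, $\det(I+XY)=\det(I+YX)$, and $\partial\log\det X=\tr(X^{-1}\partial X)$.
\end{enumerate}

\section{Problem setup}
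This section recalls the setting of \citet{kl}. All limits are taken as $d\to\infty$ with $n/d\to\psi_n>0$, $p/d\to\psi_p>0$, and $d_y/d\to\psi_y\in(0,1]$.

\subsection{Data model}
Fix $c\in[0,1]$ and let $B=cU_\star$, where $U_\star\in\R^{d\times d_y}$ satisfies $U_\star\T U_\star=I$. The training pairs $(x_i,y_i)$, $i\le n$, are independent copies of
\[
y\sim\N(0,I_{d_y}),\qquad x=By+\Sigma^{1/2}\xi,\qquad \Sigma=I-BB\T,
\]
with $\xi\sim\N(0,I_d)$ independent of $y$. Put $\Sigma_t=a^2\Sigma+hI$, $\upsilon_\Sigma^2=1-c^2\psi_y$, and $\tau=a^2\upsilon_\Sigma^2+h$. The limiting average over the spectrum of $\Sigma$ is
$\mathcal M[f(\varsigma)]=\psi_yf(1-c^2)+(1-\psi_y)f(1)$.

\subsection{Random-feature model}
Let $W_1\in\R^{p\times d}$ and $W_2\in\R^{p\times d_y}$ be standard Gaussian matrices, independent of each other and of the data. The score model is $\Theta\varphi$, where $\Theta=A/\sqrt p\in\R^{d\times p}$ and
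\[
\varphi=\varphi(x_t,y)=\act\Big(\frac{W_1x_t}{\sqrt{2d}}+\frac{W_2y}{\sqrt{2d_y}}\Big).
\]
For $\lambda>0$, the trained matrix $\widehat\Theta$ minimizes $\Ltrain+h\lambda\|\Theta\|_F^2/d$, where
\[
\Ltrain=\frac1{dn}\sum_{i=1}^n\E_\epsilon\big\|\sqrt h\,\Theta\varphi(ax_i+\sqrt h\,\epsilon,y_i)+\epsilon\big\|^2 .
\]

\paragraph{Activation assumption.}
We assume
\begin{equation}
\E\act(Z)=0,\qquad \E\act(\sigma Z)^2<\infty\quad\text{for all }\sigma>0.
\label{eq:act}
\end{equation}
This is the class used by \citet{kl}, whose Appendix~B.2 expands $\act(\sigma Z)$ in $L^2$ for every $\sigma>0$. If the second condition fails, the training features have infinite second moment with positive probability.

Let $\mu_1=\E[Z\act(Z)]$. For standard Gaussians $Z,Z'$ with correlation $\gamma\in[0,1]$, set $\mathsf v(\gamma)=\E[\act(Z)\act(Z')]-\mu_1^2\gamma$. The other coefficients of \citet{kl} are
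\[
v^2=\mathsf v(1),\qquad v_\ell^2=\mathsf v(1-h/2),\qquad v_y^2=\mathsf v(1-\tau/2),\qquad s^2=v^2-v_\ell^2 .
\]
All four are nonnegative, because $\mathsf v(\gamma)$ is the second moment of a conditional expectation of $\act(Z)-\mu_1Z$.

\subsection{Quantities of interest}
The denoiser is $\hat x=(x_t+h\Theta\varphi)/a$. With expectations over a fresh $(x,y,\epsilon)$ only, its conditional-mean error, prediction variance, and residual alignment are
\[
\ME=\tfrac1d\E\|\E[\hat x\mid y]-By\|^2,\quad
\PV=\tfrac1d\E\|\hat x-\E[\hat x\mid y]\|^2,\quad
\RA=\tfrac1d\E\langle x-By,\hat x-By\rangle .
\]
Expanding the squares expresses the residual error and the test loss through these:
\begin{equation}
\begin{aligned}
\RE&:=\tfrac1d\E\|\hat x-\E[\hat x\mid y]-(x-By)\|^2=\tfrac1d\tr\Sigma+\PV-2\RA,\\
\Ltest&:=\tfrac1d\E\|\sqrt h\,\Theta\varphi+\epsilon\|^2=\tfrac{a^2}{h}(\ME+\RE).
\end{aligned}
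\label{eq:test}
\end{equation}
The weight norm is $\|\bar A\|_F^2=\|\Theta\|_F^2/d$. Replacing $\act(u)$ by $\mu_1u$ gives the linear part of the denoiser, whose Jacobian in $x_t$ and conditional-mean map are
\[
G_x=\frac1a\Big(I+h\mu_1\Theta\frac{W_1}{\sqrt{2d}}\Big),\qquad
\widehat B=aG_xB+\frac{h\mu_1}{a}\Theta\frac{W_2}{\sqrt{2d_y}} .
\]

\section{Main results}
\subsection{Proportional limits}
\label{sec:limits}
For parameters $\mathbf q=(\qm,\qr)$ and $z$, and unknowns $m,\rho>0$, define
\begin{gather*}
\beta=\qm+\mu_1^2\rho,\qquad \delta=1+\frac{\psi_pm\beta}{2\psi_y},\qquad
\ell(\varsigma)=h(\mu_1^2+\qr)+a^2(\mu_1^2\rho+\qr)\varsigma,\\
D(\varsigma)=2+\psi_pm\ell(\varsigma)+a^2\psi_pm\beta(1-\varsigma)/\delta .
\end{gather*}
The fixed-point equations of \citet{kl} are
\begin{align}
\frac1m&=s^2-z+v_\ell^2\rho+\frac\beta{2\delta}
+\mathcal M\Big[\frac{\ell(\varsigma)+a^2\beta(1-\varsigma)/\delta^2}{D(\varsigma)}\Big],\label{eq:m}\\
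\frac1\rho&=1+\frac{\psi_pm}{\psi_n}\Big(v_\ell^2+\frac{\mu_1^2}{2\delta}
+a^2\mu_1^2\,\mathcal M\Big[\frac{\varsigma+(1-\varsigma)/\delta^2}{D(\varsigma)}\Big]\Big).\label{eq:rho}
\end{align}
Along their solution, put $\Kb=\psi_pm\,\mathcal M[1/D(\varsigma)]$ and $\Kb_\Sigma=\psi_pm\,\mathcal M[\varsigma/D(\varsigma)]$.

\begin{theorem}[Proportional limits]
\label{thm:main}
Assume \eqref{eq:act}, fix $t,\lambda>0$, and take $\Theta=\widehat\Theta$. At $(\mathbf q,z)=(\mathbf0,-\lambda)$, the system \eqref{eq:m}--\eqref{eq:rho} has exactly one positive solution, and this solution extends analytically to a neighborhood. With $\Kb$, $\Kb_\Sigma$, and their derivatives taken at that point, the following limits hold in $L^1$, and hence in expectation:
\begin{align*}
\|\bar A\|_F^2&\to\mathsf L_1:=\mu_1^2\,\partial_z\Kb,\\
\tfrac1d\|\widehat B-B\|_F^2&\to\mathsf L_2:=-\frac{h^2\mu_1^4}{a^2}\,\partial_{\qm}\Kb,\\
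\tfrac1d\tr(G_x\Sigma_tG_x\T)&\to\mathsf L_3:=\upsilon_\Sigma^2+\frac h{a^2}-\frac{2h^2\mu_1^2}{a^2}\Kb
-2h\mu_1^2\Kb_\Sigma-\frac{h^2\mu_1^4}{a^2}\,\partial_{\qr}\Kb,\\
\tfrac ad\tr(\Sigma G_x)&\to\mathsf L_4:=\upsilon_\Sigma^2-h\mu_1^2\Kb_\Sigma,\\
\tfrac ad\tr G_x&\to\mathsf L_5:=1-h\mu_1^2\Kb,\\
\Ltrain&\to\mathsf L_5-h\lambda\mathsf L_1 .
\end{align*}
Moreover, in probability,
\begin{equation}
\ME\to\mathsf L_2+\frac{h^2}{a^2}v_y^2\mathsf L_1,\qquad
\PV\to\mathsf L_3+\frac{h^2}{a^2}(v^2-v_y^2)\mathsf L_1,\qquad
\RA\to\mathsf L_4,
\label{eq:testlimits}
\end{equation}
and $\RE$ and $\Ltest$ converge accordingly by \eqref{eq:test}. These test limits also hold in $L^1$ if, for some constant $k$,
\begin{equation}
\E\act(\sigma Z)^2\le ke^{k\sigma^2}\quad\text{for all }\sigma\ge1.
\label{eq:growth}
\end{equation}
\end{theorem}

\begin{remark}
Every activation of at most exponential growth satisfies \eqref{eq:growth}. When \eqref{eq:growth} fails, $\E\Ltest=\infty$ at every size with $d_y\ge2$ (Appendix~\ref{sec:growth}). Theorem~\ref{thm:main} therefore gives the entire conclusion of \citet[Theorem~4.2]{kl} for every activation in their class for which that conclusion is true. It also gives the concentration anticipated in their Remark~4.3.
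\end{remark}

\subsection{The potential behind the equations}
\label{sec:potential}
Let $\chi(\theta)=\theta-1-\log\theta$. The proof rests on the identity
\begin{equation}
\log(1+x)=\min_{\theta>0}\{\theta x+\chi(\theta)\}\quad(x\ge0),\qquad\text{attained at }\theta=\frac1{1+x}.
\label{eq:scalar}
\end{equation}
It lets us replace a random rank-one term inside a log-determinant by $\theta$ times its mean, at cost $\chi(\theta)$. Doing so for the $p$ neurons introduces $m$, and doing so for the $n$ samples introduces $\rho$. The normalized log-determinant of the regularized feature Gram matrix then converges to the minimum of
\begin{equation}
\Psi(m,\rho)=\psi_p\big[(\lambda+s^2+v_\ell^2\rho)m-1-\log m\big]+\psi_n\chi(\rho)
+\psi_y\log\delta+\mathcal M\Big[\log\frac{D(\varsigma)}2\Big].
\label{eq:Psi}
\end{equation}
Equations \eqref{eq:m}--\eqref{eq:rho} with $z=-\lambda$ say that $\nabla\Psi=0$. Since $\Psi$ is strictly convex in $(\log m,\log\rho)$, there is no branch of solutions to select.

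\section{Conclusion}
The limits of \citet{kl} follow from two applications of one log-determinant lemma and a second-order Taylor expansion of the activation kernel. Gaussian equivalence and linear pencils are not needed.

\paragraph{Limitations and future work.}
We keep $t$ and $\lambda$ fixed and positive, as the original theorem does. General activations are reached by a density argument, which gives no rate of convergence. The method needs independent neurons and so does not cover a trained first layer.

\appendix
\numberwithin{equation}{section}

\section{Notation and conventions}
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Definition\\ \midrule
$W,\ w_j,\ \Wb,\ \Wb_1$ & $W=[W_1\ W_2]$, its rows, $W/\sqrt{2d}$, and $W_1/\sqrt{2d}$\\
$\kappa,\ T,\ \Lambda$ & $\kappa=\sqrt{d/d_y}$, \ $T=[aB;\kappa I_{d_y}]$, \ $\Lambda=TT\T$\\
$I_x,\ \Sigma_x,\ \Gamma_{\mathrm{res}}$ & $\diag(I_d,0_{d_y})$, \ $\diag(\Sigma,0_{d_y})$, \ $\diag(\Sigma_t,0_{d_y})$\\
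$\zeta_i,\ \Gamma_0$ & the clean input $\zeta_i=[ax_i;\kappa y_i]$ and its covariance $\Lambda+a^2\Sigma_x$\\
$\Gamma,\ \sigma_j^2$ & the covariance $\Lambda+\Gamma_{\mathrm{res}}$ of $[x_t;\kappa y]$, and $\sigma_j^2=(\Wb\Gamma\Wb\T)_{jj}$\\
$\nu$ & the law of $(i,\epsilon)$, with $i$ uniform on $\{1,\dots,n\}$ and $\epsilon\sim\N(0,I_d)$\\
$u$ & the noised training input $u(i,\epsilon)=(\zeta_i+\sqrt h\,[\epsilon;0])/\sqrt{2d}$\\
\bottomrule
\end{tabular}
\end{center}
The deterministic matrices have bounded norm, and
\[
\tr\Gamma/2d=1,\qquad \tr\Gamma_0/2d=1-h/2,\qquad \tr\Lambda/2d\to1-\tau/2 .
\]
By (T2) and (T3), $\sigma_j^2-1=O(d^{-1/2})$ and $\|\Wb\|=O(1)$ in $L^4$. In this notation,
\begin{equation}
aG_x=I+h\mu_1\Theta\Wb_1,\qquad a(\widehat B-B)=h\mu_1\Theta\Wb T.
\label{eq:GB}
\end{equation}

\section{Proof of the proportional limits}
\label{sec:proofs}

\subsection{Exact identities}
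Let $\Phi:\R^p\to L^2(\nu)$ have columns $\act(w_j\T u)$, and let $\iota:\R^d\to L^2(\nu)$ be the isometry $x\mapsto x\T\epsilon$. Then $\Ltrain=\frac1d\|\sqrt h\,\Phi\Theta\T+\iota\|_F^2$. Put $U=\Phi^*\Phi$, $V=\Phi^*\iota$, and $Q=(U+\lambda I)^{-1}$. Completing the square gives
\begin{equation}
\widehat\Theta=-\frac{V\T Q}{\sqrt h},\qquad
\Ltrain(\widehat\Theta)=1+\frac{\sqrt h}d\tr(\widehat\Theta V)-\frac{h\lambda}d\|\widehat\Theta\|_F^2,\qquad
\|\widehat\Theta\|^2\le\frac{\|QUQ\|}h\le\frac1{h\lambda}.
\label{eq:ridge}
\end{equation}

\subsection{The log-determinant lemma}
\begin{lemma}
\label{lem:logdet}
Let $f_1,\dots,f_N$ be the images of independent standard Gaussian vectors under one $L$-Lipschitz map into a separable real Hilbert space. Let $C=\E f_1f_1^*$, and let $P\succeq I$ be deterministic with $P-I$ of finite rank. Then
\[
\frac1N\,\E\Big|\log\det\Big(P+\sum_{j}f_jf_j^*\Big)-\min_{\theta>0}\big\{\log\det(P+N\theta C)+N\chi(\theta)\big\}\Big|
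\le3L(1+\tr C)^{3/2}+\|C\|_F^2,
\]
and the minimum is attained in $\mathcal I=[(1+\tr C)^{-1},1]$.
\end{lemma}

\begin{proof}
The expression in braces has derivative $N[\tr C(P+N\theta C)^{-1}+1-1/\theta]$. This is negative to the left of $\mathcal I$ and positive to its right, which proves the last claim.

For deterministic $0\preceq M\preceq I$, let $X=\|M^{1/2}f_1\|$ and let $X'$ be an independent copy. We have $\Var X\le L^2$ by (T1), and $\E X^2=\tr MC\le\tr C$. By Jensen and Cauchy--Schwarz,
\begin{equation}
\E|\langle f_1,Mf_1\rangle-\tr MC|\le\E|(X-X')(X+X')|\le3L\sqrt{\tr C}.
\label{eq:quad}
\end{equation}

Now reveal the vectors one at a time. Put $P_k=P+\sum_{j\le k}f_jf_j^*$ and
\[
Y_k=\min_{\theta\in\mathcal I}\big\{\log\det(P_k+(N-k)\theta C)+(N-k)\chi(\theta)\big\}.
\]
The difference in the lemma is $Y_N-Y_0$. Fix $k\ge1$, and let $R_\theta=(P_{k-1}+(N-k)\theta C)^{-1}$ and $b(\theta)=-\log\det R_\theta+(N-k)\chi(\theta)$. Then
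\begin{align*}
Y_k&=\min_{\theta\in\mathcal I}\big\{b(\theta)+\log(1+\langle f_k,R_\theta f_k\rangle)\big\},\\
Y_{k-1}&=\min_{\theta,\theta'\in\mathcal I}\big\{b(\theta)+\log\det(I+\theta'R_\theta C)+\chi(\theta')\big\}.
\end{align*}
For the second line, note that its two determinants combine into $\det(P_{k-1}+((N-k)\theta+\theta')C)$. Replacing both $\theta$ and $\theta'$ by their mean with weights $N-k$ and $1$ preserves this determinant and, as $\chi$ is convex, does not increase the other terms. So we may take $\theta'=\theta$, which gives $Y_{k-1}$.

Since $0\preceq R_\theta\preceq I$ and $0\le x-\log(1+x)\le x^2$ for $x\ge0$, the term $\log\det(I+\theta'R_\theta C)$ is within $\|C\|_F^2$ of $\theta'\tr R_\theta C$. After this replacement, the minimum over $\theta'$ equals $\log(1+\tr R_\theta C)$ by \eqref{eq:scalar}. Hence
\[
|Y_k-Y_{k-1}|\le\|C\|_F^2+\sup_{\theta\in\mathcal I}|e(\theta)|,\qquad
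e(\theta):=\langle f_k,R_\theta f_k\rangle-\tr R_\theta C .
\]
Both $R_\theta$ and $-\theta\,\partial_\theta R_\theta=(N-k)\theta R_\theta CR_\theta\preceq R_\theta$ lie between $0$ and $I$ and are independent of $f_k$. So \eqref{eq:quad} gives
\[
\E\sup_{\mathcal I}|e|\le\E|e(1)|+\int_{\mathcal I}\E|e'(\theta)|\,d\theta\le3L\sqrt{\tr C}\,\big(1+\log(1+\tr C)\big).
\]
Summing over $k$ proves the lemma.
\end{proof}

\subsection{Reduction to the potential}
\label{sec:reduction}
We work first with real trigonometric polynomials $\act(x)=\sum_kb_ke^{\mathrm i\omega_kx}$, with $\omega_k\in\R$ and $\E\act(Z)=0$. For these, Gaussian averages are explicit.

\begin{lemma}
\label{lem:taylor}
Let $\act$ be such a polynomial. Let $(g,g')$ be a centered Gaussian pair with variances $\alpha,\alpha'$ and covariance $\gamma$, and put $\Delta=|\alpha-1|+|\alpha'-1|$. With constants depending only on $\act$, we have $\E\act'(g)=\mu_1+O(|\alpha-1|)$ and
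\begin{align}
\E[\act(g)\act(g')]-\mu_1^2\gamma&=O(\Delta^2+\gamma^2),\label{eq:off}\\
\E[\act(g)\act(g')]-\mu_1^2\gamma&=\mathsf v(\gamma_0)+O(\Delta+|\gamma-\gamma_0|)\qquad\text{for every }\gamma_0\in[0,1].\label{eq:on}
\end{align}
\end{lemma}

\begin{proof}
We have $\E[\act(g)\act(g')]=\sum_{k,l}b_kb_l\exp(-\frac12(\omega_k^2\alpha+\omega_l^2\alpha'+2\omega_k\omega_l\gamma))$. On the convex set of admissible $(\alpha,\alpha',\gamma)$ the exponents are nonpositive, so all derivatives are bounded. Comparison with the point $(1,1,\gamma_0)$ gives \eqref{eq:on}. The same argument applies to $\E\act'(g)$, which equals $\mu_1$ at $\alpha=1$ by (T1). At $(1,1,0)$, since $\E\act(Z)=0$, the double sum has value $0$ and gradient $(0,0,\mu_1^2)$. Taylor's theorem gives \eqref{eq:off}.
\end{proof}

Introduce two more parameters $q_0,q_1$, and add $q_0+q_1\varsigma$ to $\ell(\varsigma)$ in the definitions of $D$ and $\Psi$. For $q=(\qm,\qr,q_0,q_1)\in[0,\infty)^4$ and $\lambda>0$, put $H=\qm\Lambda+\qr\Gamma_{\mathrm{res}}+q_0I_x+q_1\Sigma_x$ and
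\[
F_d(q,\lambda)=\frac1d\log\det(U+\Wb H\Wb\T+\lambda I),\qquad F(q,\lambda)=\min_{m,\rho>0}\Psi(m,\rho).
\]
The last two terms of $\Psi$ add up to
\begin{equation}
\psi_y\log\frac{\delta D(1-c^2)}2+(1-\psi_y)\log\frac{D(1)}2 .
\label{eq:poly}
\end{equation}
Both fractions are polynomials in $(m,\rho)$ with nonnegative coefficients and constant term $1$. Thus $\Psi\ge\psi_p(\log\lambda+\chi(\lambda m))+\psi_n\chi(\rho)$. It follows that the minimum is attained and is continuous in $(\mu_1,v_\ell^2,s^2)$.

\begin{proposition}
\label{prop:core}
Under \eqref{eq:act}, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $F_d(q,\lambda)\to F(q,\lambda)$ in probability.
\item $\|V-\sqrt h\,\mu_1\Wb_1\|_F=\oP(\sqrt d)$.
\item Let $\Theta$ be any function of the training data and $W$ with $\|\Theta\|=O(1)$. Then, up to $\oP(1)$,
\begin{gather*}
\ME=\tfrac1d\|\widehat B-B\|_F^2+\tfrac{h^2}{a^2}v_y^2\|\bar A\|_F^2,\qquad \RA=\tfrac ad\tr(\Sigma G_x),\\
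\PV=\tfrac1d\tr(G_x\Sigma_tG_x\T)+\tfrac{h^2}{a^2}(v^2-v_y^2)\|\bar A\|_F^2 .
\end{gather*}
\end{enumerate}
\end{proposition}

\begin{proof}
In Steps 1--4, $\act$ is a centered trigonometric polynomial.

\medskip\noindent\textbf{Step 1: the second moment of one neuron.}
Define two maps into $L^2(\nu)\oplus\R^{d+d_y}$ by
\[
f(w)=\big(\act(w\T u),\ H^{1/2}w/\sqrt{2d}\big),\qquad Jw=\big(\mu_1w\T u,\ H^{1/2}w/\sqrt{2d}\big).
\]
The Gram matrix of $f(w_1),\dots,f(w_p)$ is $U+\Wb H\Wb\T$. Let $S=\frac1n\sum_i\zeta_i\zeta_i\T$. The matrix $\int uu\T d\nu=(S+hI_x)/2d$ has norm $\OP(1/d)$ by (T3), so $f$ and $J$ are $\OP(d^{-1/2})$-Lipschitz. Let $\Pi_0$ be the rank-$n$ orthogonal projection onto the functions in $L^2(\nu)$ that depend only on $i$, and put
\[
C=\E_wf(w)f(w)^*,\qquad C_0=JJ^*+\frac{v_\ell^2}n\Pi_0 .
\]
As $\act$ is bounded, $\tr C$ is bounded by a constant. As $C_0$ has rank $O(d)$ and norm $\OP(1/d)$, we have $\|C_0\|_F=\OP(d^{-1/2})$. We claim that
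\begin{equation}
\|C-C_0\|_F=\OP(1/d),\qquad \tr(C-C_0)=s^2+\oP(1).
\label{eq:CC0}
\end{equation}

Write $u'=u(i',\epsilon')$ for a second draw from $\nu$. Over $w$, the pair $(w\T u,w\T u')$ has variances $\|u\|^2,\|u'\|^2$ and covariance $u\T u'$. Fix $i,i'$. By (T2), these three numbers equal $1$, $1$, and $(1-h/2)\mathbf1_{i=i'}$, with errors $O(d^{-1/2})$ in $L^4$ over the data and the noise. The $L^2(\nu)$ block of $C-C_0$ has kernel
\[
\E_w[\act(w\T u)\act(w\T u')]-\mu_1^2u\T u'-v_\ell^2\mathbf1_{i=i'} .
\]
Its mean square is $O(d^{-2})$ for $i\ne i'$ by \eqref{eq:off}. It is $O(d^{-1})$ for $i=i'$ by \eqref{eq:on}, and this case has probability $1/n$. By (T1), the off-diagonal block has kernel $(\E_w\act'(w\T u)-\mu_1)H^{1/2}u/\sqrt{2d}$, whose mean square is $O(d^{-2})$. The last block is zero. So $\E\|C-C_0\|_F^2=O(d^{-2})$. Finally, \eqref{eq:on} with $\gamma_0=1$ gives
\[
\tr(C-C_0)=\int\big(\E_w\act(w\T u)^2-\mu_1^2\|u\|^2\big)d\nu-v_\ell^2=v^2-v_\ell^2+\oP(1),
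\]
which proves \eqref{eq:CC0}.

On positive operators, the gradient of $X\mapsto\tr X-\log\det(I+X)$ is $X(I+X)^{-1}$, whose Frobenius norm is at most $\|X\|_F$. For fixed $m>0$, this function therefore changes by at most $(pm)^2(\|C\|_F+\|C_0\|_F)\|C-C_0\|_F=\OP(\sqrt d)$ between $pmC_0$ and $pmC$. Hence
\begin{equation}
\log\det(I+pmC)=\log\det(I+pmC_0)+pms^2+\oP(d).
\label{eq:step1}
\end{equation}

\noindent\textbf{Step 2: averaging over the neurons.}
Condition on the data and apply Lemma~\ref{lem:logdet} to the vectors $f(w_j)/\sqrt\lambda$, with $P=I$ and $\theta=\lambda m$. By Step~1 its error bound is $\OP(d^{-1/2})$, so
\begin{equation}
F_d=\min_{m>0}\Big\{\frac1d\log\det(I+pmC)+\frac pd(\lambda m-1-\log m)\Big\}+\oP(1).
\label{eq:step2}
\end{equation}

\noindent\textbf{Step 3: averaging over the samples.}
Fix $m>0$, and put $b=1+pmv_\ell^2/n$ and $\hat m=pm/2d$. The operator $I+(b-1)\Pi_0$ has determinant $b^n$ and inverse $I-\Pi_0+\Pi_0/b$. Also $J^*\Pi_0J=\mu_1^2S/2d$ and $J^*(I-\Pi_0)J=(H+h\mu_1^2I_x)/2d$. By (T4),
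\[
\log\det(I+pmC_0)=n\log b+\log\det\big(P+\hat m\mu_1^2S/b\big),\qquad P:=I+\hat m(H+h\mu_1^2I_x).
\]
Apply Lemma~\ref{lem:logdet} to the $n$ Gaussian vectors $(\hat m\mu_1^2/nb)^{1/2}\zeta_i$, with $\theta=b\rho$. Its error bound is $O(d^{-1/2})$. Since $\log b+\chi(b\rho)=\chi(\rho)+(b-1)\rho$, we obtain
\begin{equation}
\log\det(I+pmC_0)=\min_{\rho>0}\big\{\log\det(P+\hat m\mu_1^2\rho\,\Gamma_0)+n\chi(\rho)+pmv_\ell^2\rho\big\}+\oP(d).
\label{eq:step3}
\end{equation}
The matrix on the right is $I+\hat m\diag(\ell(\Sigma),0)+\hat m\beta\Lambda$. Take an orthonormal basis of $\R^d$ that starts with the columns of $U_\star$. The matrix then splits into $d-d_y$ scalars $1+\hat m\ell(1)$ and $d_y$ copies of
\[
\begin{pmatrix}1+\hat m\ell(1-c^2)+\hat m\beta a^2c^2&\hat m\beta ac\kappa\\ \hat m\beta ac\kappa&1+\hat m\beta\kappa^2\end{pmatrix}.
\]
The scalars tend to $D(1)/2$. The block has determinant $(1+\hat m\ell(1-c^2))(1+\hat m\beta\kappa^2)+\hat m\beta a^2c^2$, which tends to $\delta D(1-c^2)/2$. So the log-determinant divided by $d$ tends to \eqref{eq:poly}, locally uniformly in $\rho$.

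By Lemma~\ref{lem:logdet}, the minima in \eqref{eq:step2} and \eqref{eq:step3} are attained in compact subsets of $(0,\infty)$ that do not depend on $d$ or the data. Thus \eqref{eq:step1} and \eqref{eq:step3} show that, for each $m$, the expression in braces in \eqref{eq:step2} tends to $\min_\rho\Psi(m,\rho)$ in probability. The convergence is locally uniform in $m$, because $\frac1d\log\det(I+pmC)$ has Lipschitz constant at most $\frac pd\tr C=O(1)$. This proves (a).

\medskip\noindent\textbf{Step 4: the remaining moments.}
Put $\tilde\mu_j=\E_Z\act'(\sigma_jZ)$. Lemma~\ref{lem:taylor} gives $\E(\tilde\mu_j-\mu_1)^2=O(1/d)$. By (T1), $V=\sqrt h\diag(\hat\mu)\Wb_1$ with $\hat\mu_j=\int\act'(w_j\T u)\,d\nu$. Given $W$, $\hat\mu_j$ is an average of $n$ independent bounded variables with mean $\tilde\mu_j$. So both $\diag(\hat\mu)$ and $\diag(\tilde\mu)$ are within $\OP(1)$ of $\mu_1I$ in Frobenius norm. This proves (b).

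For (c), let $\varphi,\varphi'$ be the features of two test draws that share $y$ and are independent given $y$. With $W$ fixed, put $\tilde U=\E\varphi\varphi\T$ and $\tilde U_y=\E\varphi(\varphi')\T$. We have $a(\hat x-By)=(x_t-aBy)+h\Theta\varphi$, where $x_t-aBy\sim\N(0,\Sigma_t)$ is independent of $y$. Expanding, and using (T1) for the cross terms,
\begin{gather*}
a^2d\,\ME=h^2\tr(\Theta\tilde U_y\Theta\T),\qquad
d\,\RA=\tr\Sigma+h\tr(\Theta\diag(\tilde\mu)\Wb_1\Sigma),\\
a^2d\,\PV=\tr\Sigma_t+2h\tr(\Theta\diag(\tilde\mu)\Wb_1\Sigma_t)+h^2\tr(\Theta(\tilde U-\tilde U_y)\Theta\T).
\end{gather*}
The $(j,k)$ entries of $\tilde U$ and $\tilde U_y$ are averages as in Lemma~\ref{lem:taylor}, with variances $\sigma_j^2,\sigma_k^2$ and covariances $(\Wb\Gamma\Wb\T)_{jk}$ and $(\Wb\Lambda\Wb\T)_{jk}$, respectively. By (T2), in $L^4$, these covariances are $O(d^{-1/2})$ for $j\ne k$, and they tend to $1$ and $1-\tau/2$ for $j=k$. By \eqref{eq:off} and \eqref{eq:on}, the entries of
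\[
\tilde U-(\mu_1^2\Wb\Gamma\Wb\T+v^2I)\qquad\text{and}\qquad\tilde U_y-(\mu_1^2\Wb\Lambda\Wb\T+v_y^2I)
\]
have mean square $O(d^{-2})$ off the diagonal and $o(1)$ on it. Both matrices thus have Frobenius norm $\oP(\sqrt d)$. Since $|\tr XY|\le\sqrt p\,\|X\|\|Y\|_F$ for $p\times p$ matrices, replacing $\tilde U$, $\tilde U_y$, and $\diag(\tilde\mu)$ by their approximations changes the traces above by $\oP(d)$. Now (c) follows from \eqref{eq:GB} and $\Wb(\Gamma-\Lambda)\Wb\T=\Wb_1\Sigma_t\Wb_1\T$.

\medskip\noindent\textbf{Step 5: general activations.}
Trigonometric polynomials are dense in $L^2(\N(0,4))$, by uniqueness of the Fourier transform. For $\sigma\in[\frac12,2]$, the density of $\N(0,\sigma^2)$ is at most four times that of $\N(0,4)$. So for each $\varepsilon>0$, after subtracting a small constant, we find a centered trigonometric polynomial $\act_\varepsilon$ with
\[
\E(\act(\sigma Z)-\act_\varepsilon(\sigma Z))^2\le\varepsilon^2\qquad\text{for all }\sigma\in[\tfrac12,2].
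\]
Its coefficients $\mu_1,v^2,v_\ell^2,v_y^2,s^2$ tend to those of $\act$ as $\varepsilon\to0$. By the $L^4$ bound on $\sigma_j^2-1$, all $\sigma_j$ lie in $[\frac12,2]$ with probability $1-O(1/d)$. On that event,
\[
\E\big[\|\Phi-\Phi_\varepsilon\|_F^2\mid W\big]=\E\big[\|\varphi-\varphi_\varepsilon\|^2\mid W\big]\le p\varepsilon^2 .
\]
Each assertion is stable under such a change. For (a), if $M\succeq\lambda I$, the gradient $2\Phi(\Phi^*\Phi+M)^{-1}$ of $\log\det(\Phi^*\Phi+M)$ has Frobenius norm at most $2\sqrt{p/\lambda}$, and $F$ is continuous in the coefficients. For (b), $\|V-V_\varepsilon\|_F\le\|\Phi-\Phi_\varepsilon\|_F$. For (c), keep $\Theta$ unchanged. Then $\hat x/\sqrt d$ moves by $O(\varepsilon)$ in $L^2$ of the test draw, so $\sqrt{\ME}$, $\sqrt{\PV}$, and $\RA$ move by $O(\varepsilon)$. The right sides in (c) are polynomials in $(\mu_1,v^2,v_y^2)$ with $\OP(1)$ coefficients. Letting $d\to\infty$ and then $\varepsilon\to0$ completes the proof.
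\end{proof}

\begin{remark}
Steps~1 and~5 do the work that \citet{kl} assign to the Gaussian equivalence hypothesis. In their Gaussian model, $U+\Wb H\Wb\T-s^2I$ is exactly the Gram matrix of $p$ vectors that, given the data, are independent Gaussians with covariance $C_0$. For that model, Steps~2 and~3 alone prove (a), with $C_0$ in place of $C$ and $\lambda+s^2$ in place of $\lambda$.
\end{remark}

\subsection{Differentiating the limit}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Fixed point.}
In the variables $(\log m,\log\rho)$, each logarithm in \eqref{eq:poly} is a log-sum-exp of affine functions, and so is convex. The Hessian of $\Psi$ is therefore at least $\diag(\psi_p\lambda m,\psi_n\rho)\succ0$. Hence the minimizer is the only critical point, and it is analytic in $(q,\lambda)$ by the implicit function theorem. The quantity $m\beta/\delta$ is a function of $m\beta$ with derivative $\delta^{-2}$, so
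\[
\partial_mD=\psi_p\big[\ell(\varsigma)+a^2\beta(1-\varsigma)/\delta^2\big],\qquad
\partial_\rho D=\psi_pma^2\mu_1^2\big[\varsigma+(1-\varsigma)/\delta^2\big].
\]
Differentiating \eqref{eq:Psi} now shows that $\partial_m\Psi=0$ and $\partial_\rho\Psi=0$ are \eqref{eq:m} and \eqref{eq:rho} with $z=-\lambda$. Since $\nabla\Psi=0$ at the minimizer, $\partial_{q_0}F=\partial_{q_0}\Psi=\Kb$ and $\partial_{q_1}F=\partial_{q_1}\Psi=\Kb_\Sigma$.

\medskip\noindent\textbf{Derivatives.}
The partial derivatives of $F_d$ are sums of normalized traces of products of $(U+\Wb H\Wb\T+\lambda I)^{-1}$, $\Wb$, $\Wb\T$, and bounded matrices. On $[0,\infty)^4\times[\lambda,\infty)$, those of orders two and three are thus uniformly $O(1+\|\Wb\|^6)=\OP(1)$. So forward difference quotients with step $\varepsilon$ approximate the first and second derivatives at $(0,\lambda)$ within $\varepsilon\,\OP(1)$. By Proposition~\ref{prop:core}(a), these quotients converge to those of $F$. Letting $\varepsilon\to0$ shows that the derivatives converge in probability. With $M=\Wb_1\T Q$, this reads
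\begin{gather*}
\partial_{q_0}F_d=\tfrac1d\tr(M\Wb_1)\to\Kb,\qquad
\partial_{q_1}F_d=\tfrac1d\tr(\Sigma M\Wb_1)\to\Kb_\Sigma,\\
-\partial_\lambda\partial_{q_0}F_d=\tfrac1d\|M\|_F^2\to\partial_z\Kb,\qquad
-\partial_{\qm}\partial_{q_0}F_d=\tfrac1d\|M\Wb T\|_F^2\to-\partial_{\qm}\Kb,\\
-\partial_{\qr}\partial_{q_0}F_d=\tfrac1d\|M\Wb_1\Sigma_t^{1/2}\|_F^2\to-\partial_{\qr}\Kb .
\end{gather*}

\noindent\textbf{Limits.}
By \eqref{eq:ridge}, Proposition~\ref{prop:core}(b), and \eqref{eq:GB}, up to $\oP(\sqrt d)$ in Frobenius norm,
\[
\widehat\Theta=-\mu_1M,\qquad aG_x=I-h\mu_1^2M\Wb_1,\qquad a(\widehat B-B)=-h\mu_1^2M\Wb T .
\]
This gives the limits $\mathsf L_1,\mathsf L_2,\mathsf L_4,\mathsf L_5$ in probability. Using $\Sigma_t=a^2\Sigma+hI$, it also gives
\[
\tfrac{a^2}d\tr(G_x\Sigma_tG_x\T)\to\tau-2h\mu_1^2(a^2\Kb_\Sigma+h\Kb)-h^2\mu_1^4\,\partial_{\qr}\Kb=a^2\mathsf L_3 .
\]
The limit of $\Ltrain$ follows from \eqref{eq:ridge} and Proposition~\ref{prop:core}(b). The limits \eqref{eq:testlimits} follow from Proposition~\ref{prop:core}(c).

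\medskip\noindent\textbf{Convergence in $L^1$.}
It suffices to show that the quantities are bounded in $L^2$ for large $d$. Since $\|\widehat\Theta\|$ is bounded, the first five are $O(1+\|\Wb\|^2)$. Comparison with $\Theta=0$ gives $0\le\Ltrain\le1$. The test quantities are $O(1+\frac1p\sum_j\E_Z\act(\sigma_jZ)^2)$. For $\sigma\le1$, comparing densities gives $\E\act(\sigma Z)^2\le\sigma^{-1}\E\act(Z)^2$. So under \eqref{eq:growth} each summand is $O(\sigma_j^{-1}+e^{k\sigma_j^2})$. This is bounded in $L^2$ for large $d$, because $hI_x\preceq\Gamma\preceq\|\Gamma\|I$ places $\sigma_j^2$ between constant multiples of two normalized chi-square variables with at least $d$ degrees of freedom.
\end{proof}

\section{Necessity of the growth condition}
\label{sec:growth}
This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that \eqref{eq:growth} excludes only activations whose expected test loss is infinite.

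\begin{proposition}
Assume \eqref{eq:act}, and fix $n,p,d$ and $d_y\ge2$. If $\E\Ltest(\widehat\Theta)<\infty$, then \eqref{eq:growth} holds.
\end{proposition}

\begin{proof}
We may assume that $\act$ is not almost everywhere constant. The map $(l,x)\mapsto\act(l+x\T\epsilon)$ is continuous into $L^2$ at $x\ne0$. Indeed, this is clear for trigonometric polynomials, and it passes to $\act$ by approximation in $L^2(\N(0,\sigma^2))$ with $\sigma$ large. So $\widehat\Theta$ is a continuous function of $W_1$ and the clean preactivations $\Wb\zeta_i$, as long as no row of $W_1$ vanishes.

Choose a base configuration as follows. Every $y_i$ is the second coordinate vector, every $\xi_i$ is $0$, and all rows of $W$ are equal, with the rows of $\sqrt h\,\Wb_1$ of unit length. Use the second column of $W_2$ to set the common clean preactivation to a value $l$ with $\E[Z\act(l+Z)]\ne0$. Such an $l$ exists, since otherwise $\E\act(l+Z)$ would be constant in $l$ and all Hermite coefficients of $\act$ of positive degree would vanish. Then $V\ne0$, so the columns of $\widehat\Theta$, which are equal by symmetry, are nonzero.

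For large $R$, consider the event that $(W_2)_{11}\in[R,R+1]$ and all other entries of $W$, $y_i$, and $\xi_i$ are within $R^{-2}$ of their base values. It has probability at least $e^{-R^2}$. On it the clean preactivations move by $O(1/R)$, so $\widehat\Theta$ stays bounded and its first column stays away from $0$. The $\sigma_j$ with $j\ge2$ stay in a compact subset of $(0,\infty)$, while $k_1R\le\sigma_1\le k_2R$ for positive constants $k_1,k_2$. By the triangle inequality, $\E_Z\act(\sigma_1Z)^2=O(1+\Ltest)$ on this event. Since $\sigma\,\E\act(\sigma Z)^2$ is nondecreasing in $\sigma$, taking expectations gives $\E\act(k_1RZ)^2=O(e^{R^2})$, and \eqref{eq:growth} follows.
\end{proof}

\section{AI use statement}
This paper was written by an AI system. Its proofs have not been checked numerically or with a proof assistant.

\end{document}
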